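# Sharp limits on certifying transport maps for multimodal inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The lazy map framework of Brennan, Bigoni, Zahm, Spantini and Marzouk certifies a transport map with the *trace diagnostic*, a gradient-based upper bound on its Kullback–Leibler (KL) error. We determine how small this bound can be when the target has two modes of equal weight, separated by a barrier of height $n\Delta$ in log-density, and $n\to\infty$. For maps with Lipschitz constant at most $e^{\theta n}$, $\theta<\Delta$, the diagnostic is asymptotically at least $2$, and accuracy drives it up. An error of at most $\varepsilon$ forces a diagnostic of at least $\Gamma(\varepsilon)$, which is about $0.45/\varepsilon$ for small $\varepsilon$. The curve $\Gamma$ depends on neither the dimension nor the shape of the modes, and rank-one lazy maps attain it on a Gaussian mixture.

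The Lipschitz restriction can be replaced by a limit on likelihood evaluations. Fix the dimension $d$, and let the log-density be known up to a perturbation in the unit ball of $C^2$. In the worst case, the same lower bounds hold for any map returned by a randomized algorithm after $e^{\theta n}$ evaluations, $\theta<d\Delta/2$. This exponent is sharp for the Gaussian mixture, where any fixed KL accuracy needs a number of evaluations independent of $n$.

## 1 Introduction

Transport methods for Bayesian inference replace a posterior $\pi$ by the image $T_\sharp\rho$ of a standard Gaussian $\rho$ under a learned map $T$. Since $\pi$ is unnormalized, it is hard to tell when the approximation is good. Brennan et al. [3], building on [19], address this with the matrix

$$
H=\int\Big(\nabla\log\frac{T^\sharp\pi}{\rho}\Big)\Big(\nabla\log\frac{T^\sharp\pi}{\rho}\Big)^{\!\top}\mathrm dT^\sharp\pi ,
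$$

where $T^\sharp\pi=(T^{-1})_\sharp\pi$. The logarithmic Sobolev inequality [11] gives

$$
\mathcal E(\pi,T):=\mathrm{KL}(\pi\,\|\,T_\sharp\rho)\ \le\ \tfrac12\operatorname{Tr}H=:\mathcal D(\pi,T). \tag{1}
$$

They call $\mathcal D$ the trace diagnostic and propose it as an error bound for any flow. Their greedy algorithm composes *lazy maps*, each nonlinear only along the leading eigenvectors of $H$, until $\mathcal D$ falls below a tolerance or a depth limit is reached. The bound has since been tightened [12], and $\mathcal D$ has been adopted as a training objective for preconditioning Hamiltonian Monte Carlo [15].

Multimodal targets are known to need badly conditioned maps [7]. Salmona et al. [14] use Gaussian isoperimetry to show that an exact map to a two-component Gaussian mixture has an exponentially large Lipschitz constant, and they bound the error of Lipschitz maps from below. Tam et al. [17] prove related lower bounds on the gradients of such maps. Grenioux et al. [10] observe numerically that trained flows leave barriers in the pullback. These works concern the map and its error. They leave open whether a map with small error can have a small certificate.

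Here we show that, for well-separated modes, it cannot unless the map is exponentially steep. We find the exact trade-off for two modes of equal weight, and we show that escaping it takes exponentially many evaluations of the target in the worst case. We know of no earlier result of either kind for this diagnostic.

Two mechanisms are at work. First, unless $T$ stretches the valley between the modes enormously, $T^\sharp\pi/\rho$ nearly vanishes on a surface that splits the latent space. A small error confines this dip to a thin layer, and a thin layer has large gradients. Second, a map that does stretch the valley magnifies every error in the score there. The algorithm must then learn the target very precisely where it has almost no mass.

This differs from the known blindness of score-based divergences to mode weights [18], where the divergence is too small. It also differs from lower bounds for sampling in Fisher information [6] and from the separation between learning a distribution and learning its score [20]. Those works measure scores in the coordinates of the target. In (1), the algorithm chooses the coordinates.

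Our proofs borrow several ideas. We use Gaussian rearrangement [9], the level-set method of Bossel and Daners for Robin eigenvalues [8], and the Modica–Mortola bound on the cost of a transition layer [13]. The constant $2$ comes from the Gaussian form of the Friedland–Hayman inequality, due to Beckner, Kenig and Pipher (see [4, Ch. 12]). We prove a version that tolerates an imperfect separation. The query bound uses a multiscale form of the classical hidden-bump argument [1].

**Preliminaries.** Targets have positive $C^1$ densities on $\mathbb R^d$, and maps are $C^2$ diffeomorphisms. A rank-one lazy map has the form $z\mapsto U(\tau(z_1),z_2,\dots,z_d)$ with $U$ orthogonal. We write $\mathcal D^{\mathrm B}$ for the variant of $\mathcal D$, also used in [3], in which the integral defining $H$ is taken against $\rho$.

Let $\rho_1$ be the standard Gaussian on $\mathbb R$, with density $\varphi$ and distribution function $\Phi$, and let $c=2\varphi(0)$. The isoperimetric profile $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$. Hence it is subadditive, and for $u\le1/2$ and $K\ge1$,

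$$
\mathcal I(u)\ge cu,\qquad \mathcal I(u')\le K\,\mathcal I(u)\ \text{ whenever } u'\le Ku. \tag{2}
$$

Finally, put $W(t)=t\log t-t+1$ and $\sigma=\int_0^1\sqrt{W(t)/t}\,\mathrm dt\approx1.19$.

In §2 we derive the trade-off between error and diagnostic. In §3 we remove the restriction on the map and count evaluations. §4 applies the results to the greedy algorithm of [3] and to the tighter bound of [12].

## 2 Maps of moderate slope

A *separation* of $\pi$ is a family of $k\ge2$ Lipschitz functions $\chi_i:\mathbb R^d\to[0,1]$ with $\chi_i\chi_j=0$ for $i\ne j$ and with positive *weights* $w_i=\pi(\chi_i=1)$. Its *valley* is $\mathcal V=\{\max_i\chi_i<1\}$, and we write $\delta=\pi(\mathcal V)$. The *leak* of a map $T$ is

$$
\beta=\sum_{i=1}^k\int|\nabla(\chi_i\circ T)|\,\mathrm dT^\sharp\pi\ \le\ \operatorname{Lip}(T)\,\max_i\operatorname{Lip}(\chi_i)\;\delta. \tag{3}
$$

The inequality holds because $\nabla\chi_i=0$ almost everywhere outside $\{0<\chi_i<1\}$. A small leak means that the pullback still has a bottleneck.

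**Proposition 1 (Floor and inverse law).** *Consider any target, separation and map, in any dimension. Let $w=\min_iw_i$ and $P=\sum_i\mathcal I(w_i)$.*

*(a) If $k=2$, then $\mathcal D\ge4w-5\sqrt\beta$.*

*(b) If $\mathcal E\le\varepsilon$, $\beta\le\varepsilon$ and $\delta\le\varepsilon^3$, then*

$$
\min\{\mathcal D,\mathcal D^{\mathrm B}\}\ \ge\ \frac{\sigma^2P^2}{2\varepsilon}\Big(1-\frac{9\sqrt\varepsilon}{w}\Big).
$$

The proof is in Appendix A.1.

To apply it, say that a sequence $(\pi_n)$ on $\mathbb R^d$ has *barrier* $\Delta>0$ if it admits separations, with $k$ fixed, such that:

- the weights converge to positive limits;
- the $\chi_i$ are $R$-Lipschitz and supported in $\{|x|\le R\}$, where $1\le R=e^{o(n)}$;
- both $\delta$ and $\sup_{\mathcal V}\pi_n$ are at most $e^{-n\Delta+o(n)}$.

The sequence is *balanced* if $k=2$ and both weights tend to $1/2$. By (3), maps with $\operatorname{Lip}(T_n)\le e^{\theta n}$ and $\theta<\Delta$ have exponentially small leak.

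Such sequences arise from models with a sign or label symmetry. Let $\pi_n\propto e^{-nV}\rho$ with $V\in C^1$ and $\min V=0$. Suppose that $\{V\le\Delta\}$ consists of two disjoint compact sets, exchanged by an orthogonal symmetry of $V$. Since $\int e^{-nV}\mathrm d\rho=e^{-o(n)}$, the sequence is balanced with barrier $\Delta$.

Our running example is the Gaussian mixture

$$
\pi_n(x)=p_n(x_1)\prod_{j\ge2}\varphi(x_j),\qquad p_n(x_1)=\tfrac12\varphi(x_1-a)+\tfrac12\varphi(x_1+a),\qquad a=\sqrt{2n}. \tag{4}
$$

It is balanced with barrier $1$: take $\chi_\pm=\min\{1,(\pm x_1)_+,(n+1-|x|)_+\}$. It is also exactly representable by a rank-one lazy map.

For balanced sequences we can identify the whole trade-off. Let $\mathcal G$ be the set of nondecreasing $g\in H^1(\rho_1)$ whose positive and negative parts satisfy $\int g_\pm^2\,\mathrm d\rho_1=1/2$. For $\varepsilon>0$ define

$$
\Gamma(\varepsilon)=\inf\Big\{2\int (g')^2\,\mathrm d\rho_1\ :\ g\in\mathcal G,\ \int g^2\log g^2\,\mathrm d\rho_1\le\varepsilon\Big\}.
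$$

**Proposition 2 (Exact trade-off).** *Let $\varepsilon>0$.*

*(a) Consider any sequence of targets, maps and two-part separations, in any dimensions, with weights tending to $1/2$ and leak tending to $0$. If $\limsup\mathcal E\le\varepsilon$, then $\liminf\mathcal D\ge\Gamma(\varepsilon)$.*

*(b) For the mixture (4) there are rank-one lazy maps with $\operatorname{Lip}(T_n)\le n^3$, $\limsup\mathcal E\le\varepsilon$ and $\mathcal D\to\Gamma(\varepsilon)$.*

*(c) We have $\Gamma(\varepsilon)\ge2$, with equality exactly when $\varepsilon\ge\varepsilon_*:=2-\gamma-\log2\approx0.73$, where $\gamma$ is Euler's constant. As $\varepsilon\to0$,*

$$
\varepsilon\,\Gamma(\varepsilon)\to\sigma^2c^2/2\approx0.45 .
$$

The proof is in Appendix A.2. Both leading constants in Proposition 1 are thus optimal for two equal modes. The floor is high enough to matter: a KL bound of $2$ is exactly where Pinsker's inequality stops giving information.

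The proposition also describes training on the diagnostic. For the mixture (4), fix $0<\theta<1$ and minimize $\mathcal D$, up to $o(1)$, over all $e^{\theta n}$-Lipschitz maps. The minimum tends to $2$, so the resulting maps have $\liminf\mathcal E\ge\varepsilon_*$. The same class contains maps with $\mathcal E\to0$, and along every such sequence $\mathcal D\to\infty$.

## 3 Arbitrary maps

An exact map has $\mathcal D=0$, and a deep composition can have an exponentially large slope. We now show that such expressiveness does not help unless the target is known to exponential precision.

Fix $d\ge1$ and an integer $s\ge2$. Let $\mathcal B_s$ be the set of $b\in C^s(\mathbb R^d)$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$, and let $\pi_n^b\propto e^b\pi_n$. An *algorithm* knows $\pi_n$ and may be randomized. It queries $b$ and its derivatives at $N$ adaptively chosen points, and then returns a map $T$. The map is unrestricted, but it cannot make further queries when evaluated. Define

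$$
\alpha=\begin{cases}d/(2s-2),&2s\le d+2,\\ 1/(2s-d-1),&2s>d+2.\end{cases}
$$

For $s=2$ this gives $\alpha=d/2$ in every dimension.

**Proposition 3 (Cost of a certificate).** *Let $(\pi_n)$ have barrier $\Delta$, and let $\theta>0$. For each $n$ there is a distribution of $b\in\mathcal B_s$ with the following property. For any algorithm using at most $e^{\theta n}$ queries, with probability $1-O(n^{-1/2})$, the target $\pi_n^b$ has a separation whose weights are within $o(1)$ of those of $\pi_n$ and whose leak satisfies*

$$
\beta^2\le e^{(\theta/\alpha-\Delta)n+o(n)}\,\mathcal D(\pi_n^b,T). \tag{5}
$$

*The error terms do not depend on the algorithm or the outcome. If $(\pi_n)$ is balanced and $\theta<\alpha\Delta$, then for all $\varepsilon,\eta>0$,*

$$
\mathbb P\big(\mathcal D\le2-\eta\big)\to0,\qquad \mathbb P\big(\mathcal E\le\varepsilon\ \text{ and }\ \mathcal D\le\Gamma(\varepsilon)-\eta\big)\to0 .
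$$

The proof is in Appendix A.3. For $\theta<\alpha\Delta$, inequality (5) says that a learned map either leaves the bottleneck in place or has an exponentially large diagnostic. The next result shows that this cost comes from certification alone.

**Proposition 4 (Upper bounds).** *Let $\pi_n$ be the mixture (4).*

*(a) For each $\varepsilon>0$, a deterministic algorithm achieves $\mathcal E\le\varepsilon$ for all $n$ and all $b\in\mathcal B_s$, with a number of queries depending only on $\varepsilon$, $d$ and $s$.*

*(b) For each $\theta>d/(2s-2)$, a deterministic algorithm with at most $e^{\theta n}$ queries achieves $\sup_{b\in\mathcal B_s}\mathcal D\to0$.*

The proof is in Appendix A.4. It counts queries only, and makes no claim about arithmetic cost.

The exponents in Propositions 3 and 4 agree when $2s\le d+2$ or $d=1$. In particular, for $s=2$, certifying any fixed tolerance below $2$ for the perturbed mixture takes $e^{dn/2+o(n)}$ evaluations in the worst case. Reaching that tolerance takes $O(1)$ evaluations as $n\to\infty$.

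## 4 Examples

### 4.1 Depth needed to stop

Suppose that each layer is $L$-Lipschitz for a fixed $L>1$, and consider the mixture (4) with a fixed tolerance in $(0,2)$. By (3) and Proposition 1(a), no composition of fewer than $(1-o(1))\,n/\log L$ layers passes the trace test of [3, Algorithm 2]. This holds for every rank and training method.

On the other hand, $\ell=\lceil3\log n/\log L\rceil$ rank-one layers meet the tolerance in KL error for large $n$. Take the increasing function $\tau$ behind Proposition 2(b), with $\varepsilon$ below the tolerance, and set $\tau_j(z)=\int_0^z(\tau')^{j/\ell}$ for $0\le j\le\ell$. Each $\tau_j$ is onto, because $(\tau')^{j/\ell}\ge\tau'/n^3$. The layers $\tau_j\circ\tau_{j-1}^{-1}$ have slope at most $n^{3/\ell}\le L$. They compose to $\tau$ once $\tau(0)$ is added to the last.

### 4.2 Misdirected layers

The floor also affects which subspace is chosen. Run the greedy algorithm with rank one on $p_n\otimes\mathcal N(0,4I_{d-1})$, and assume that its diagnostic matrices are finite. As long as it has selected only $\pm e_1$, the current map is $(\tau(z_1),Oz_\perp)$ with $O$ orthogonal, and

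$$
H=\operatorname{diag}\big(2\mathcal D(p_n,\tau),\ \tfrac94I_{d-1}\big).
$$

If $\operatorname{Lip}(\tau)\le e^{\theta n}$ with $\theta<1$, the first entry is at least $4-o(1)$, so $\pm e_1$ is selected again. With $L$-Lipschitz layers, the first $(1-o(1))\,n/\log L$ layers therefore all act on one coordinate. Meanwhile the other coordinates contribute an error of $(d-1)(\frac32-\log2)$, which $d-1$ linear layers would remove.

### 4.3 The dimensional bound

Let $\mu=T^\sharp\pi$, and assume that $M=\mathbb E_\mu[zz^\top]$ and $J=\mathbb E_\mu[\nabla\log\mu\,\nabla\log\mu^\top]$ are finite. The improved certificate of [12], applied to $\mu$, is

$$
\mathcal D^{\dim}=\tfrac12(\operatorname{Tr}M-d+\log\det J).
$$

Integration by parts gives $H=J-2I+M$, and the Cramér–Rao inequality gives $m:=\operatorname{Tr}(M-J^{-1})\ge0$. In terms of the eigenvalues $\lambda_i$ of $J$,

$$
2\mathcal D^{\dim}=m+\sum_i(\lambda_i^{-1}-1+\log\lambda_i),\qquad 2\mathcal D=m+\sum_i(\lambda_i+\lambda_i^{-1}-2).
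$$

Now $\lambda^{-1}-1+\log\lambda\ge\frac13\log(\lambda+\lambda^{-1}-1)$. Indeed, the difference vanishes at $1$, and its derivative has the sign of $(\lambda-1)(2\lambda^2-4\lambda+3)$. Subadditivity of $\log(1+x)$ then gives

$$
\mathcal D^{\dim}\ge\tfrac16\log(1+2\mathcal D).
$$

In the balanced settings of Propositions 2 and 3, the improved certificate therefore also has a positive floor and diverges as the error tends to zero.

## 5 Conclusions

For two well-separated modes of equal weight, the trace diagnostic cannot confirm that a map of moderate slope is accurate. Its smallest possible value follows a universal curve that rises as the error falls. Steeper maps can escape this curve, but finding them takes exponentially many evaluations in the worst case, with a sharp exponent for $C^2$ perturbations of a Gaussian mixture.

We have not determined the optimal constants for unequal weights or more than two modes. The query exponent also remains open when $d\ge2$ and $2s>d+2$.

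## Broader impact

The bound (1) remains valid, and a small exact value of $\mathcal D$ can be trusted. On a multimodal problem, however, a large value is not evidence of a poor map. Ranking maps by $\mathcal D$ can favor the less accurate one.

## A Proofs

### A.1 Proof of Proposition 1

Write $\mu=T^\sharp\pi=e^h\rho$, so that

$$
\mathcal E=\int W(e^h)\,\mathrm d\rho,\qquad 2\mathcal D=\int e^h|\nabla h|^2\,\mathrm d\rho,\qquad 2\mathcal D^{\mathrm B}=\int|\nabla h|^2\,\mathrm d\rho .
$$

We may assume $\beta<\infty$. Let $\beta_i$ be the $i$th term of $\beta$, and set

$$
v_i=e^h\,(\chi_i\circ T),\qquad \nu_i(t)=\rho(v_i>t),\qquad D_i=\int v_i|\nabla h|^2\,\mathrm d\rho .
$$

The sets $\{v_i>0\}$ are disjoint, $w_i\le\int v_i\,\mathrm d\rho\le w_i+\delta$, and $\sum_iD_i\le2\mathcal D$.

**Two inequalities.** The Gaussian isoperimetric inequality [2, 16] states that a set of $\rho$-measure $u$ has $\rho$-weighted perimeter at least $\mathcal I(u)$. Combine it with the coarea formula and the bound $|\nabla v_i|\le v_i|\nabla h|+e^h|\nabla(\chi_i\circ T)|$. For every bounded Borel $\kappa\ge0$, this gives

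$$
\int\kappa(v_i)\,v_i|\nabla h|\,\mathrm d\rho\ \ge\ \int_0^\infty\kappa(t)\,\mathcal I(\nu_i(t))\,\mathrm dt-\|\kappa\|_\infty\beta_i . \tag{6}
$$

For $t\ge0$, let $z_i(t)=\Phi^{-1}(1-\nu_i(t))\in(-\infty,\infty]$. Let $v_i^*$ be the nondecreasing function on $\mathbb R$ with $\{v_i^*>t\}=(z_i(t),\infty)$. Its law under $\rho_1$ is that of $v_i$ under $\rho$.

Let $\omega\ge0$ be bounded and Lipschitz, with $z\omega(z)$ bounded as $z\to+\infty$. We claim that

$$
D_i\ \ge\ \int v_i^*\,\mathcal R\omega\,\mathrm d\rho_1-2\|\omega\|_\infty\beta_i,\qquad \mathcal R\omega:=2z\omega-2\omega'-\omega^2. \tag{7}
$$

Define $\kappa(t)=\omega(z_i(t))$, except that $\kappa(t)=0$ if $z_i(t)=\infty$ or if $t$ is one of the countably many atoms of the law of $v_i$. Since $(\omega\varphi)'=(\omega'-z\omega)\varphi$, Fubini's theorem gives

$$
\int_0^\infty\kappa(t)\,\mathcal I(\nu_i(t))\,\mathrm dt=\int_0^\infty\!\!\int_{z_i(t)}^\infty(z\omega-\omega')\,\mathrm d\rho_1\,\mathrm dt=\int v_i^*(z\omega-\omega')\,\mathrm d\rho_1 .
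$$

If $t=v_i^*(z)$ is not an atom, then $z_i(t)=z$. Hence $\kappa(v_i^*)\le\omega$, and

$$
\int\kappa(v_i)^2v_i\,\mathrm d\rho\le\int\omega^2v_i^*\,\mathrm d\rho_1 .
$$

Integrating $|\nabla h|^2\ge2\kappa(v_i)|\nabla h|-\kappa(v_i)^2$ against $v_i\rho$ and using (6) proves (7).

**Part (a).** Let $Z\sim\rho_1$, so that $\mathbb E|Z|=c$. For $x>0$ define

$$
\xi(x)=x^{-2}\,\mathbb E\big[e^{-x|Z|}-1+x|Z|\big].
$$

Then $0<\xi(x)\le\min\{1/2,c/x\}$. Integration by parts gives $\frac{\mathrm d}{\mathrm dx}\mathbb Ee^{-x|Z|}=x\,\mathbb Ee^{-x|Z|}-c$, and therefore

$$
\xi'+2\xi/x=x\xi+1/x-c .
$$

For $y\in\mathbb R$ and $x=z-y>0$, put $\omega_y(z)=2/x+2y\,\xi(x)$. Substituting the last identity yields

$$
\tfrac14\mathcal R\omega_y=1+cy+y^2\xi(1-\xi)\ \ge\ 1+cy . \tag{8}
$$

On any half-line $x\ge\eta>0$, the functions $\omega_y$, $\omega_y'$ and $z\omega_y$ are bounded. Moreover $\omega_y\ge0$ if $y\ge-1/c$.

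We have $\beta>0$ because the $\chi_i$ are not constant, and we may assume $\beta\le1$. Set $\eta=\sqrt\beta$ and $y_i=\min\{z_i(0),1/c\}-\eta$. If $y_i\ge-1/c$, apply (7) to $\omega(z)=\omega_{y_i}(\max\{z,y_i+\eta\})$. This function is at most $2/\eta+1/c$, and $v_i^*$ vanishes for $z\le y_i+\eta$. Thus

$$
D_i\ge4w(1+cy_i)-(4/\eta+2/c)\,\beta_i .
$$

If $y_i<-1/c$, this inequality holds trivially.

Since $\nu_1(0)+\nu_2(0)\le1$, we have $z_1(0)+z_2(0)\ge0$. If neither $z_i(0)$ exceeds $1/c$, then $y_1+y_2\ge-2\eta$, and we add the two inequalities. Otherwise $1+cy_i=2-c\eta$ for some $i$, and we use that inequality alone. In both cases

$$
2\mathcal D\ge8w(1-c\eta)-(4/\eta+2/c)\,\beta .
$$

Since $w\le1/2$ and $2c+2+1/c<5$, part (a) follows.

**Part (b).** We may assume $\sqrt\varepsilon\le w/9$. By Pinsker's inequality, the total variation distance $\zeta$ between $\mu$ and $\rho$ is at most $\sqrt{\varepsilon/2}$. Hence $\zeta+\delta\le\sqrt\varepsilon$.

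Fix $0<t<1$ and let $B=\{e^h\le t\}$. From $\mu(B)\le t\rho(B)$ we get $\mu(B)\le t\zeta/(1-t)$. The set $\{v_i>t\}$ contains $\{\chi_i\circ T=1\}\setminus B$ and lies in $\{\chi_i\circ T>0\}$. Therefore

$$
w_i-\frac{\zeta}{1-t}\le\nu_i(t)\le w_i+\delta+\zeta .
$$

Since $w\le w_i\le1-w$, concavity of $\mathcal I$ gives

$$
\mathcal I(\nu_i(t))\ge\mathcal I(w_i)\Big(1-\frac{\sqrt\varepsilon}{w(1-t)}\Big).
$$

Take $\kappa(t)=\sqrt{W(t)/t}\;\mathbf 1_{[\varepsilon,1]}(t)$. The elementary bounds $(1-\sqrt t)^2\le W(t)\le(1-t)^2$ imply

$$
\sigma\ge1,\qquad\|\kappa\|_\infty\le\varepsilon^{-1/2},\qquad\int_0^1\kappa\,\mathrm dt\ge\sigma-2\sqrt\varepsilon,\qquad\int_0^1\frac{\kappa}{1-t}\,\mathrm dt\le2 .
$$

Sum (6) over $i$ and write $v=\sum_iv_i$. Using $w\le1/2$ and $P\ge2cw\ge w$, we obtain

$$
\int_{\varepsilon\le v\le1}\sqrt{W(v)}\,\sqrt v\,|\nabla h|\,\mathrm d\rho\ \ge\ P\Big(\sigma-2\sqrt\varepsilon-\frac{2\sqrt\varepsilon}w\Big)-\sqrt\varepsilon\ \ge\ \sigma P\Big(1-\frac{4\sqrt\varepsilon}w\Big).
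$$

Outside $T^{-1}(\mathcal V)$ we have $v=e^h$. Inside it, $W(v)\le1\le e^h/\varepsilon$ on the domain of integration. So $W(v)$ integrates to at most $\mathcal E+\delta/\varepsilon\le\varepsilon(1+\varepsilon)$ over this domain. Also $v\le\min\{e^h,1\}$ there. The Cauchy–Schwarz inequality now gives

$$
2\varepsilon(1+\varepsilon)\min\{\mathcal D,\mathcal D^{\mathrm B}\}\ge\sigma^2P^2(1-8\sqrt\varepsilon/w).
$$

Since $(1+\varepsilon)^{-1}\ge1-\sqrt\varepsilon/w$, part (b) follows. ∎

### A.2 Proof of Proposition 2

Call $2\int(g')^2\mathrm d\rho_1$ the *energy* of $g$ and $\int g^2\log g^2\,\mathrm d\rho_1$ its *entropy*. Norms are in $L^2(\rho_1)$.

**Part (a).** We use the notation of A.1 and suppress the sequence index. We may pass to a subsequence along which $\mathcal D$ tends to its lower limit, assumed finite, and $D_i\to\bar D_i$. Since $v_i^*(z)\le1/(1-\Phi(z))$, Helly's theorem gives a further subsequence with $v_i^*\to V_i$ pointwise and locally boundedly. Each $V_i$ is nondecreasing.

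On $T^{-1}(\mathcal V)$ we have $v\log v\le(he^h)_+\le he^h+e^{h/2}$. By Cauchy–Schwarz,

$$
\sum_i\int v_i^*\log v_i^*\,\mathrm d\rho_1\le\mathcal E+\sqrt\delta .
$$

The $v_i^*$ are therefore uniformly integrable, and $\int V_i\,\mathrm d\rho_1=1/2$. Since $\delta\to0$, Fatou's lemma gives $\sum_i\int V_i\log V_i\,\mathrm d\rho_1\le\varepsilon$. The inequality $z_1(0)+z_2(0)\ge0$ gives $V_1(z)V_2(-z)=0$.

Let $\omega\ge0$ be Lipschitz with compact support. Passing to the limit in (7) and integrating by parts,

$$
2\int\omega\varphi\,\mathrm dV_i-\int\omega^2V_i\,\mathrm d\rho_1\le\bar D_i .
$$

For $\omega$ of either sign, apply this to multiples of $|\omega|$. Since $\mathrm dV_i\ge0$, optimizing the multiple gives

$$
\Big|\int\omega\varphi\,\mathrm dV_i\Big|^2\le\bar D_i\int\omega^2V_i\,\mathrm d\rho_1 .
$$

By the Riesz representation theorem, $\mathrm dV_i=\psi_iV_i\,\mathrm dz$ with $\int\psi_i^2V_i\,\mathrm d\rho_1\le\bar D_i$. Differentiating $\sqrt{V_i+\eta}$ and letting $\eta\downarrow0$ shows that $\sqrt{V_i}\in H^1(\rho_1)$, with $4\|(\sqrt{V_i})'\|^2\le\bar D_i$. Thus

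$$
g(z)=\sqrt{V_1(z)}-\sqrt{V_2(-z)}
$$

belongs to $\mathcal G$. Its entropy is at most $\varepsilon$, and its energy is at most $(\bar D_1+\bar D_2)/2\le\liminf\mathcal D$.

**Part (b).** First let $g$ be smooth and nondecreasing, take both signs, and have a compactly supported derivative. Constants $C$ may depend on $g$. With $S(y)=\log(1+e^y)$, define

$$
f_\pm=n^{-2}S(\pm n^2g-n),\qquad m_n=\sum_\pm\frac{f_\pm^2}{2\|f_\pm\|^2},\qquad \bar g=\frac{g_+}{\sqrt2\,\|g_+\|}-\frac{g_-}{\sqrt2\,\|g_-\|}.
$$

Let $\tau$ be the increasing map that pushes $\mu_n=m_n\rho_1$ to $p_n$, and let $T_n(z)=(\tau(z_1),z_2,\dots,z_d)$.

We have $f_\pm\to g_\pm$ uniformly and $f_\pm'\to g_\pm'$ in $L^2(\rho_1)$. So $m_n\to\bar g^2$ uniformly, and $\mathcal E$ tends to the entropy of $\bar g$. Also

$$
\mathcal D=2\|(\sqrt{m_n})'\|^2\le\sum_\pm\frac{\|f_\pm'\|^2}{\|f_\pm\|^2},
$$

and the right side tends to the energy of $\bar g$.

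We claim that $\tau'\le Cn^2$ for large $n$. Let $x=\tau(z)$ and $u=\mu_n((-\infty,z])$, so that $\tau'(z)=\mu_n(z)/p_n(x)$. By reflection it suffices to treat $u\le1/2$. Since $2u=\Phi(x+a)+\Phi(x-a)$, subadditivity gives $p_n(x)\ge\frac12\mathcal I(2u)$.

*Case $u\le1/3$.* Here $\mathcal I(2u)\ge\mathcal I(u)$. The $2/5$-quantile $z_-$ of $\bar g^2\rho_1$ satisfies $\bar g(z_-)<0$. For large $n$ we thus have $z\le z_-$, and $m_n\ge1/C$ on $(-\infty,z_-]$. Hence $\Phi(z)\le Cu$. By (2), $\mu_n(z)\le C\,\mathcal I(\Phi(z))\le C\,\mathcal I(u)$, so $\tau'(z)\le C$.

*Case $1/3<u\le1/2$.* For large $n$ we have $-a\le x\le0$, so $p_n(x)\ge\varphi(a)/2$. Together with $\mathcal I(2u)\ge c(1-2u)$, this gives

$$
p_n(x)\ge C^{-1}\big(\tfrac12-u+e^{-n}\big).
$$

Let $z_0$ be a zero of $g$. Since $f_+\le e^{-n}$ to its left and $f_-\le e^{-n}$ to its right,

$$
\mu_n(z_0)+\big|\mu_n((-\infty,z_0])-\tfrac12\big|\le Ce^{-2n}.
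$$

Because $m_n\le C$, the points $z$ and $z_0$ lie in a fixed bounded interval. On that interval $|\mu_n'|\le Cn^2\mu_n$, since $S'\le S$. Integrating from $z_0$ to $z$ gives

$$
\mu_n(z)\le Cn^2\big(\tfrac12-u+e^{-2n}\big),
$$

which proves the claim.

Now take any $g\in\mathcal G$. Extend its restriction to a large interval by constants, mollify, and normalize the two signs as above. By dominated convergence, this changes the energy and entropy arbitrarily little. A diagonal argument along a minimizing sequence for $\Gamma(\varepsilon)$ gives maps with $\operatorname{Lip}(T_n)\le n^3$, $\limsup\mathcal E\le\varepsilon$ and $\limsup\mathcal D\le\Gamma(\varepsilon)$. Their leak tends to zero by (3), so part (a) gives $\mathcal D\to\Gamma(\varepsilon)$. The next construction shows that $\Gamma$ is finite.

**Part (c).** Let $G:\mathbb R\to(-1,1)$ be the odd increasing solution of $G'=\sqrt{W(G^2)}$. Then

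$$
\int_{\mathbb R}(G')^2\,\mathrm dz=\int_{\mathbb R}W(G^2)\,\mathrm dz=\sigma .
$$

Put $G_\lambda=G(\cdot/\lambda)$ and $g=G_\lambda/\|G_\lambda\|\in\mathcal G$. As $\lambda\to0$ we have $\|G_\lambda\|\to1$. The energy of $g$ is at most $(2+o(1))\,\varphi(0)\sigma/\lambda$. Its entropy is

$$
\|G_\lambda\|^{-2}\Big(\int W(G_\lambda^2)\,\mathrm d\rho_1-W(\|G_\lambda\|^2)\Big)\le(1+o(1))\,\varphi(0)\sigma\lambda .
$$

So $\Gamma$ is finite, and $\limsup_{\varepsilon\to0}\varepsilon\Gamma(\varepsilon)\le\sigma^2c^2/2$. Conversely, apply Proposition 1(b) to the maps of part (b), with tolerances decreasing to $\varepsilon$. Since $P\to c$, this gives $\varepsilon\Gamma(\varepsilon)\ge\frac12\sigma^2c^2(1-18\sqrt\varepsilon)$.

The function $g(z)=z$ has energy $2$ and entropy $\mathbb E[Z^2\log Z^2]=\varepsilon_*$. The infimum defining $\Gamma$ is attained, by the proof of (a) applied to the maps of (b). It therefore remains to show that every other $g\in\mathcal G$ has energy greater than $2$.

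Let $g(y)=0$. Expanding $\int_y^\infty(2g_+'-\omega_{y-\eta}\,g_+)^2\,\mathrm d\rho_1\ge0$ and integrating by parts gives

$$
4\|g_+'\|^2\ge\int_y^\infty g_+^2\,\mathcal R\omega_{y-\eta}\,\mathrm d\rho_1 .
$$

Let $\eta\downarrow0$ and use (8), which holds for all real $y$. We obtain $\|g_+'\|^2\ge(1+cy)/2$, with strict inequality unless $y=0$. By reflection, $\|g_-'\|^2\ge(1-cy)/2$.

The energy is thus at least $2$, and equality forces $y=0$ and $\|g_\pm'\|^2=1/2$. In that case the odd extensions of $g_\pm$ attain equality in the Gaussian Poincaré inequality. They are therefore linear, and $g(z)=z$. ∎

### A.3 Proof of Proposition 3

Constants may depend on $d$ and $s$. With $A=\nabla T\circ T^{-1}$, a change of variables gives

$$
2\mathcal D(\pi,T)=\int\Big|A^\top\nabla\log\frac{\pi}{T_\sharp\rho}\Big|^2\mathrm d\pi,\qquad \beta=\sum_i\int|A^\top\nabla\chi_i|\,\mathrm d\pi. \tag{9}
$$

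Let $\chi_i$, $\mathcal V$ and $R$ come from the definition of a barrier, and let $K=\{|x|\le R\}$. We may assume that the algorithm makes exactly $N=\lfloor e^{\theta n}\rfloor$ queries, at points $x^1,\dots,x^N$. Put $\varrho(x)=\min_j|x-x^j|_\infty$.

**The random perturbation.** Fix $\psi_1,\dots,\psi_d\in C_c^\infty((-1,1)^d)$ with $\psi_m(x)=x_m$ near $[-\frac12,\frac12]^d$. Define

$$
b(x)=\frac{c_0}{n^2}\sum_{t,y,m}\zeta_{t,y,m}\;t^s\,\psi_m\Big(\frac{x-y}t\Big).
$$

The sum runs over scales $t=2^{-l}$ with $0\le l<n^2$, points $y\in t\mathbb Z^d$ with $|y|_\infty\le R+1$, and $1\le m\le d$. The coefficients $\zeta_{t,y,m}$ are independent and uniform on $[-1,1]$.

At each scale the supports have bounded overlap. So $b\in\mathcal B_s$ for a small constant $c_0>0$, and $\|b\|_\infty\le Cn^{-2}$. In particular, $\pi_n^b/\pi_n\to1$ uniformly.

**The map has moderate slope away from the queries.** We may let a query at $x$ reveal every coefficient with $|x-y|_\infty<t$, since these determine $b$ near $x$. Condition on the algorithm's random seed and on everything revealed. Then $T$ and the $x^j$ are fixed, and the remaining coefficients are still independent and uniform.

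The quantity

$$
Q=\int_K\Big|A^\top\Big(\nabla\log\frac{\pi_n}{T_\sharp\rho}+\nabla b\Big)\Big|^2\mathrm d\pi_n
$$

is a nonnegative polynomial of degree at most two in those coefficients. By (9), $Q\le4\mathcal D(\pi_n^b,T)$ for large $n$.

Fix a scale $t$ and a point $x\in K$ with $\varrho(x)\ge2t$. The $d$ coefficients at the nearest grid point $y\in t\mathbb Z^d$ are unrevealed. The corresponding bumps $t^s\psi_m((\cdot-y)/t)$ have gradients $t^{s-1}e_m$ at $x$. Each coefficient has variance $1/3$, so the conditional mean of $Q$ satisfies

$$
\mathbb EQ\ge\frac{c_0^2\,t^{2s-2}}{3n^4}\int_{K\cap\{\varrho\ge2t\}}\|A\|_F^2\,\mathrm d\pi_n .
$$

We now use the Carbery–Wright inequality [5]. It states that a nonzero polynomial $Q$ of degree at most two, evaluated at a uniform point of a convex body of any dimension, satisfies $\mathbb P(|Q|\le\eta\,\mathbb E|Q|)\le C\sqrt\eta$ with $C$ absolute. Take $\eta=1/n$. With probability $1-O(n^{-1/2})$, simultaneously for all scales,

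$$
\int_{K\cap\{\varrho\ge2t\}}\|A\|_F^2\,\mathrm d\pi_n\le Cn^5\,t^{2-2s}\,\mathcal D . \tag{10}
$$

**A separation that avoids the queries.** Let $U_i\subset[0,1]$ be the set of points at distance at least $1/(4N)$ from every value $\chi_i(x^j)$. Its length is at least $1/2$. Define

$$
\tilde\chi_i(x)=\frac{|U_i\cap[0,\chi_i(x)]|}{|U_i|}.
$$

This function is $2R$-Lipschitz and agrees with $\chi_i$ wherever $\chi_i\in\{0,1\}$. So the $\tilde\chi_i$ form a separation of $\pi_n^b$, with weights within $o(1)$ of the original ones.

Each $\tilde\chi_i$ is locally constant on $\{\varrho<r_0\}$, where $r_0=1/(4NR\sqrt d)$. By (9), the leak of this separation satisfies

$$
\beta\le CR\int_{\mathcal V\cap K\cap\{\varrho\ge r_0\}}\|A\|_F\,\mathrm d\pi_n .
$$

Cover $\{\varrho\ge r_0\}$ by the shells $\{2t\le\varrho<4t\}$ for dyadic $t\in(r_0/4,1)$, together with $\{\varrho\ge2\}$ for $t=1$. There are $O(n)$ shells, and (10) applies to all of them for large $n$.

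A shell with $t<1$ lies in $N$ cubes of side $8t$. So the part of any shell in $\mathcal V$ has $\pi_n$-mass at most $e^{-n\Delta+o(n)}\min\{1,Nt^d\}$. Cauchy–Schwarz on each shell gives

$$
\beta^2\le e^{-n\Delta+o(n)}\,\mathcal D\,\max_{r_0/4\le t\le1}t^{2-2s}\min\{1,Nt^d\}.
$$

If $2s\le d+2$, then $\min\{1,Nt^d\}\le(Nt^d)^{(2s-2)/d}$, so the maximum is at most $N^{(2s-2)/d}$. Otherwise it is at most $N(r_0/4)^{d+2-2s}=e^{o(n)}N^{2s-d-1}$. This proves (5).

**The balanced case.** Let $\theta<\alpha\Delta$, and suppose that the event $\{\mathcal E\le\varepsilon,\ \mathcal D\le\Gamma(\varepsilon)-\eta\}$ has probability bounded below along a subsequence. For large $n$ in that subsequence, choose an outcome in this event that also satisfies (5). The leaks tend to zero, which contradicts Proposition 2(a). For the event $\{\mathcal D\le2-\eta\}$, take $\varepsilon=2$ and use (1) and $\Gamma(2)=2$. ∎

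### A.4 Proof of Proposition 4

Constants depend only on $d$ and $s$. Given a bounded set $E$ and $t\le1$, query $b$ at the points of $t\mathbb Z^d$ within a constant distance of $E$. Glue its Taylor polynomials of degree $s-1$ with a smooth partition of unity at scale $t$. Multiply the result by a smooth cutoff at unit scale that equals $1$ on $E$. By Taylor's theorem, we obtain $\hat b\in C_c^\infty$ with

$$
|\hat b|+|\nabla\hat b|\le C\ \text{ on }\mathbb R^d,\qquad |b-\hat b|+|\nabla(b-\hat b)|\le Ct^{s-1}\ \text{ on }E .
$$

Return the increasing triangular (Knothe–Rosenblatt) map $T$ with $T_\sharp\rho=\pi_n^{\hat b}$. It is the smooth diffeomorphism defined by $F_j(x_j\mid x_{<j})=\Phi(z_j)$, where the $F_j$ are the conditional distribution functions of $\pi_n^{\hat b}$.

**Part (a).** Bounding the KL divergence by its symmetrization,

$$
\mathcal E\le\int(b-\hat b)\,\mathrm d(\pi_n^b-\pi_n^{\hat b})\le C\big(t^{s-1}+\pi_n(E^c)\big).
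$$

Let $E$ be the union of two large balls centered at $\pm ae_1$, and take $t$ small. Neither the radius nor $t$ depends on $n$.

**Part (b).** We first bound $A=\nabla T\circ T^{-1}$. For $j\ge2$, the conditional density of $x_j$ is $\varphi(x_j)e^{B_j(x_{\le j})}$ with $|B_j|+|\nabla B_j|\le C$. Integrating over the tail beyond $x_j$ gives, for $i<j$,

$$
\min\{F_j,1-F_j\}+|\partial_iF_j|\le C\,\Phi(-|x_j|)\le C\varphi(x_j).
$$

By (2), $\varphi(z_j)=\mathcal I(F_j)\le C\varphi(x_j)$. Differentiating $F_j=\Phi(z_j)$ now gives

$$
|\nabla_zx_j|\le C\Big(1+\sum_{i<j}|\nabla_zx_i|\Big).
$$

Hence $\|A\|_F\le C(1+A_{11})$, where $A_{11}\le C\,\mathcal I(F_1(x_1))/p_n(x_1)$.

For $|x_1|\ge a$ we have $\min\{F_1,1-F_1\}\le C\,\Phi(a-|x_1|)$, so (2) gives $A_{11}\le C$. For $|x_1|\le a$ we have $A_{11}\le C/p_n(x_1)\le Ce^n$. Thus

$$
\sup\|A\|_F\le Ce^n,\qquad \int\|A\|_F^2\,\mathrm d\pi_n\le C\Big(1+\int_{-a}^a\frac{\mathrm dx_1}{p_n(x_1)}\Big)\le Cae^n .
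$$

Take $E=\{|x|\le n\}$. By (9),

$$
\mathcal D\le C\big(t^{2s-2}\,ae^n+e^{2n}\,\pi_n(E^c)\big).
$$

The second term tends to zero by the Gaussian tail bound. The first does too if $t=e^{-\theta'n/d}$ with $d/(2s-2)<\theta'<\theta$. The number of queries is at most $C(n/t)^d$, which is below $e^{\theta n}$ for large $n$. ∎
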